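# A Quadratic Barrier for Diffusion Priors: Limits of the Implicit Prior Algorithm in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion priors are used to recover signals from far fewer measurements than unknowns. Leong and Traonmilin proved that a deterministic form of the implicit prior algorithm of Kadkhodaie and Simoncelli converges globally for low-rank Gaussian mixtures, including $s$-sparse vectors in $\mathbb R^d$. We show that, at the algorithm's standard step size, this guarantee cannot be improved to the compressed sensing rate $s\log(d/s)$. If $s\le d^{1/4}$, then for every restricted isometry with at most $cs^2$ rows and every decreasing noise schedule, some $s$-sparse signal is never recovered, even with exact scores. The proof is topological. Conversely, a geometric schedule recovers all bounded sparse signals at an explicit linear rate from $\min\{s^2,\sqrt{sd}\}$ Gaussian measurements, up to logarithms. An example shows that restricted isometry assumptions cannot improve either term. Convergence for all schedules and all starting points takes $s^{1/3}d^{2/3}$ measurements, again up to logarithms.

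## 1 Introduction

We study the recovery of a signal $\hat x\in\mathbb R^d$ from $m\ll d$ measurements
$$y=A\hat x .$$
The implicit prior algorithm [2] alternates a data-fit step with a denoiser whose noise level is gradually lowered. Leong and Traonmilin [1] interpret its deterministic form as projected gradient descent with varying projections. For low-rank Gaussian mixture models (LR-GMMs), they prove convergence to $\hat x$ from any starting point and for any vanishing noise schedule, provided that $\delta\beta<1$ [1, Theorem 2]. Here $\delta$ is a restricted isometry constant and $\beta$ is a restricted Lipschitz constant of the projection onto the model set.

Sparse vectors form an LR-GMM [1, Remark 1], and they provide a natural test of this theory. Classical methods recover all $s$-sparse vectors from $O(s\log(d/s))$ measurements [3]. The constant $\delta$ of [1] is more demanding than the classical one, however, and $\delta\beta<1$ forces $m>d/2$ (Remark 1 below). One might hope to close this gap with a sharper analysis, or with a schedule that lowers the noise slowly enough to avoid spurious solutions. We show that both help by polynomial factors and that neither closes the gap.

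**Contributions.** We consider the sparse prior of [1], with its exact denoiser.

- We prove that uniform recovery needs $m\gtrsim s^2$ under every decreasing schedule, even one tuned continuously to the data (Theorem 1). This holds for every restricted isometry when $s\le d^{1/4}$, and for Gaussian restricted isometries when $s^3\log d\le cd$.
- We show that one geometric schedule succeeds with $\min\{s^2,\sqrt{sd}\}$ Gaussian measurements, up to logarithms (Theorem 2). The rate is explicit and there is no unspecified burn-in period. Hence the exponent $2$ is sharp, and so is the sparsity range $d^{1/3}$ in the Gaussian case.
- We construct matrices with isometry constants of Gaussian size for which every schedule, monotone or not, fails below $\min\{s^2,\sqrt{sd}\}$ (Proposition 1).
- We show that the conclusion of [1, Theorem 2], which covers all schedules and starting points, has sample complexity $s^{1/3}d^{2/3}$ up to a logarithm (Theorem 3).

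## 2 Background and Related Work

**Diffusion priors in sparse recovery.** The closest result since [1] is due to Lee, Xu and Chi [4]. They show that an annealed Langevin sampler with a Bernoulli–Gaussian prior recovers a fixed sparse signal from nearly linearly many random measurements. Our results concern the deterministic iteration of [1] and recovery of all signals with one matrix. We know of no earlier lower bound for this iteration that holds for all decreasing schedules. Known hardness results for posterior sampling [5] rely on cryptographic priors, whereas the recovery problem considered here is computationally easy.

**Denoisers and descent.** MMSE denoisers are proximal maps [6]. This yields descent inequalities at a fixed noise level [7] and along annealed schedules [8]. Lemma 4(a) is an inequality of this known type. Annealing a soft minimum over all supports was used algorithmically by Amir, Basri and Nadler [9].

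**Thresholding and greedy methods.** At zero noise the iteration is iterative hard thresholding [10] with a short step. The condition $\delta\beta<1$ comes from [11], and a related global condition for alternating projections appears in [12]. Cartis and Thompson [13] relate spurious fixed points to the step size. Their stable point condition already indicates the scaling in Theorem 3(a) at zero noise. The exchange step in Theorem 3(b) follows the coordinate-wise optimality of Beck and Eldar [14].

Superlinear barriers to uniform recovery are known for greedy selection rules [15], and Lemma 3 exhibits a failure of Tropp's exact recovery condition [16]. Such results show that a wrong index can be selected. They do not apply directly to an iteration that keeps all supports in play and can revise its choices forever. Our use of topology to find a trajectory that never escapes is in the spirit of Ważewski's principle [17].

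### 2.1 Notation

We write $x(i)$ for the entries of $x$, and $x[T]$ for the vector that equals $x$ on $T$ and vanishes elsewhere. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_{(k)}:=\max_{|T|\le k}\|x[T]\|$. The entrywise product is $\odot$. The set of vectors with at most $s$ nonzero entries is $\Sigma_s$, and $\mathbb R^S$ is the space of vectors supported in $S$. We set
$$\Gamma:=A^TA,\qquad E:=\Gamma-I,\qquad L:=\log d,\qquad K:=\binom ds .$$
The constants $c,C$, and those hidden in $\lesssim$, are positive and absolute. We assume $d\ge 12s$ throughout.

## 3 Problem Setup

The prior draws a uniformly random support of size $s$ and fills it with independent standard Gaussians. For $\sigma>0$, put $\theta^2:=2\sigma^2(1+\sigma^2)$. The MMSE denoiser [1, Section 4.4] is
$$D_\sigma(x)=\frac{\mathbb E\,x[T]}{1+\sigma^2},\qquad \mathbb P(T)\propto \exp\big(\|x[T]\|^2/\theta^2\big),\quad |T|=s. \tag{1}$$
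Thus $D_\sigma(x)=\omega\odot x$, where $w(i):=\mathbb P(i\in T)$ and $\omega:=w/(1+\sigma^2)$.

Given a schedule of positive noise levels $(\sigma_n)$ and a step size $\mu>0$, the iterations of [1] are
$$z_n=D_{\sigma_n}(x_n),\qquad x_{n+1}=z_n-\mu A^T(Az_n-y). \tag{2}$$
With $g:=A^Ty$ and $h_n:=E(\hat x-z_n)$, they can be written as
$$x_{n+1}=(1-\mu)\,\omega_n\odot x_n+\mu v_n,\qquad v_n:=g-Ez_n=\hat x+h_n. \tag{3}$$
The standard start is $x_0=0$. Starting from the back-projection $\mu A^Ty$ only shifts the index by one.

Replacing $(A,\mu)$ by $(tA,\mu/t^2)$ does not change the iterates, so we normalize the columns of $A$ to have roughly unit norm. In [2] the data-fit step is an orthogonal projection, which gives $\mu\|A\|^2=1$. The experiments of [1] use $\mu\|A\|^2=1.9$.

## 4 Theoretical Framework

The weights $w(i)$ always sum to $s$. If one incorrect coordinate receives substantial weight, the $s$ correct coordinates must compete for what remains. While they stay tied, each loses a fraction of its size at every step, and a short data-fit step cannot make up the loss. These ties are the frontiers between subspaces studied in [1]. Our results determine when the iterates can be forced to remain there.

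### 4.1 Preliminaries

**Definition 1.** The classical restricted isometry constant of order $k$ is $\varepsilon_k:=\max_{|T|\le k}\|E_{T,T}\|$. We call $A$ a *restricted isometry* if $\varepsilon_{2s}\le 1/2$. We call it *$\rho$-regular* if $\varepsilon_k\le\rho\sqrt k$ for all $k\le 4s$.

If $u$ is $k$-sparse, then $\|Eu\|_{(k')}\le\varepsilon_{k+k'}\|u\|$. Every restricted isometry also satisfies
$$\|A\|^2\ge \|A\|_F^2/m\ge d/(2m). \tag{4}$$

**Lemma 1.** The distribution in (1) has the following properties.

(a) We have $\sum_i w(i)=s$, and $|x(i)|\ge|x(l)|$ implies $w(i)\ge w(l)$.

(b) We have $\mathbb P(i\notin T,\ l\in T)\le \exp\big((x(l)^2-x(i)^2)/\theta^2\big)$.

(c) We have $w(i)\le (s/d)\exp(x(i)^2/\theta^2)$.

(d) The function $\Psi_\sigma(x):=\sigma^2\log\big(K^{-1}\sum_{|T|=s}e^{\|x[T]\|^2/\theta^2}\big)$ is convex in $x$, nonincreasing in $\sigma$, and has gradient $D_\sigma$. Moreover,
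$$0\le\tfrac12\langle x,D_\sigma(x)\rangle-\Psi_\sigma(x)\le\sigma^2\log K,\qquad \Psi_\sigma(x)\ge\frac{\|x\|_{(s)}^2}{2(1+\sigma^2)}-\sigma^2\log K .$$

The next fact is standard.

**Lemma 2.** Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $CsL\le m\le d$. With probability at least $1-1/d$, the matrix $A$ is a restricted isometry, it is $\rho$-regular with $\rho\lesssim\sqrt{L/m}$, and $\|A\|^2\le 9d/m$.

### 4.2 General results

We begin with the main lower bound.

**Theorem 1 (Quadratic barrier).** Suppose that $\varepsilon:=\varepsilon_{2s}\le1/2$, that $\mu\|A\|^2\le1$, and that
$$m\le s^2/100,\qquad ms(1+\varepsilon^2s)\le 10^{-5}d .$$
Let $(\sigma_n)$ be any nonincreasing schedule, where each $\sigma_n$ may depend continuously on $y$. Run (2) from $x_0=0$, and fix $a>0$.

(a) For every $n$ there is $\hat x\in\Sigma_s$ with $\|\hat x\|\le 2a\sqrt s$ and $\|x_n-\hat x\|\ge a/2$.

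(b) If $\sigma_n\to0$ for every $y$, there is $\hat x\in\Sigma_s$ with $\|\hat x\|\le2a\sqrt s$ for which $x_n$ does not converge to $\hat x$.

When $s\le d^{1/4}$, both conditions on $m$ follow from $m\le cs^2$, for every restricted isometry.

**Challenge.** Ties between coordinates are typically unstable. A general matrix has no symmetry that would preserve them, and the signals that produce them depend on the schedule. We therefore find the bad signal indirectly.

**Proof sketch.** Let $\hat x$ range over a sphere in a suitable space $\mathbb R^S$. The map $\hat x\mapsto x_n[S]$ starts as a constant. Under uniform recovery it ends close to the identity, so in between it sweeps through the interior of the sphere. We exhibit a moving interior point that it cannot reach, at which all entries in $S$ have the same small magnitude. An iterate at that point has made little progress. An energy argument then shows that all earlier iterates were small, so the input $v_n$ in (3) has stayed close to $g$. The denoiser preserves the order of the coordinates, and some coordinate with a stronger input must therefore be larger still. This contradicts the constraint $\sum_iw(i)=s$.

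The next result shows that annealing attains this barrier, and passes it once $s$ is well above $d^{1/3}$.

**Theorem 2 (Geometric schedule).** Let $A$ be $\rho$-regular with $\rho^2sL^2\le c$. Let $1/d\le\mu\le1$ and $\mu\|A\|^2\le2$. Suppose that
$$\rho sL\le c\qquad\text{or}\qquad \rho^2sL\le c\mu. \tag{5}$$
Run (2) from $x_0=0$ with $\sigma_n=\mu(1-\mu/2)^n$. Then every $\hat x\in\Sigma_s$ with $\|\hat x\|\le L\sqrt s$ satisfies
$$\|x_n-\hat x\|\le CL\sqrt s\,\mu^{-3/2}(1-\mu/2)^n\qquad\text{for all }n\ge0 .$$

No lower bound on the nonzero entries is required. The norm bound covers typical draws from the prior, whose norm is about $\sqrt s$.

For $\rho\asymp\sqrt{L/m}$ and $\mu\asymp m/d$, condition (5) reads $m\gtrsim\min\{s^2L^3,\sqrt{sd}\,L\}$. The following example shows that this is optimal up to logarithms.

**Proposition 1.** Suppose $CsL\le m\le\min\{s^2L,\sqrt{sdL/24}\}$. There are a matrix $A$ with the three properties in Lemma 2 (with $9$ replaced by $18$) and a set $S$ of size $s$ such that the following holds. For $\hat x=a\mathbf 1_S$ with any $a>0$, any step with $\mu\|A\|^2\le2$, and any positive sequence $(\sigma_n)$, the iterates from $x_0=0$ satisfy $\|x_n-\hat x\|\ge\|\hat x\|/2$ for all $n$.

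Finally, we consider convergence for all schedules and starting points, as in [1, Theorem 2].

**Theorem 3 (Arbitrary schedules and starting points).**

(a) If $\mu\le1$ and $\varepsilon_{2s}\le\mu/12$, then $x_n\to\hat x$ for every $\hat x\in\Sigma_s$, every $x_0$, and every schedule $\sigma_n\to0$.

(b) Let $A$ be a restricted isometry with $m\le d/2$ and $\mu^2<s/(32m)$. There are a signal $\hat x$ with exactly $s$ nonzero entries, a point $x_0$, and a level $\bar\sigma>0$ such that $x_n\not\to\hat x$ for every schedule bounded by $\bar\sigma$.

Up to logarithms, Theorem 3(a) requires $\rho\sqrt s\lesssim\mu$, while Theorem 2 requires only $\rho^2s\lesssim\mu$. In this sense, annealing from the standard start squares the isometry constant.

### 4.3 Application to Gaussian measurements

**Corollary 1.** Let $A$ have independent $\mathcal N(0,1/m)$ entries with $CsL^3\le m\le d/2$, and let $\mu=1/\|A\|^2$. With probability at least $1-1/d$, the following hold.

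(a) If $m\ge C\min\{s^2L^3,\sqrt{sd}\,L\}$, the schedule of Theorem 2 recovers every $\hat x\in\Sigma_s$ with $\|\hat x\|\le L\sqrt s$. It reaches accuracy $t\in(0,1)$ in $O\big((d/m)\log(d/t)\big)$ iterations.

(b) If $m\le cs^2$ and $s^3L\le cd$, every nonincreasing schedule tending to zero fails on some such signal from $x_0=0$.

(c) Convergence for all sparse signals, starting points and vanishing schedules holds if $m\ge C(sL)^{1/3}d^{2/3}$. It fails if $m\le s^{1/3}d^{2/3}/6$.

**Remark 1 (The hypothesis $\delta\beta<1$).** In [1], $\delta$ bounds $\|(I-\mu\Gamma)u\|/\|u\|$ on differences of sparse vectors. Testing on basis vectors gives
$$\delta^2\ge\|I-\mu\Gamma\|_F^2/d\ge1-m/d .$$
Projecting a sum of $s+1$ basis vectors shows that $\beta\ge\sqrt2$. Hence $\delta\beta<1$ requires $m>d/2$. The same test, together with $\|\Gamma\|_F^2\ge(\operatorname{tr}\Gamma)^2/m$, shows that $\delta<1$ forces $\mu\|A\|_F^2<2m$. Steps of size $O(m/d)$ are therefore intrinsic to that framework.

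## 5 Discussion

For sparse signals, the guarantee of [1] can be improved from order $d$ measurements to $s^{1/3}d^{2/3}$ with no change in the signals, schedules or starting points covered. A geometric schedule improves it further to $\min\{s^2,\sqrt{sd}\}$ on bounded signals. Up to logarithms, restricted isometry assumptions allow no further improvement in either case.

These results have three limitations.

- The lower bounds concern uniform recovery. Theorem 1(a) gives open sets of signals with arbitrarily long burn-in, but the signals that are never recovered may form a null set.
- Theorem 1 requires $\mu\|A\|^2\le1$, so it does not cover the step $1.9/\|A\|^2$. Proposition 1 and Theorem 3(b) do cover it. Much longer steps avoid the barrier, as Theorem 3(a) with $\mu=1$ shows, but they lie outside the framework of [1].
- For $s\gg d^{1/3}$, the bound $\sqrt{sd}$ is shown to be necessary only for a constructed matrix. We do not know whether it is necessary for Gaussian matrices.

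## 6 Proofs for Section 4.1

*Proof of Lemma 1.* Exchanging $i$ and $l$ in $T$ gives
$$\mathbb P(i\in T,\ l\notin T)=e^{(x(i)^2-x(l)^2)/\theta^2}\,\mathbb P(i\notin T,\ l\in T).$$
Together with $|T|=s$, this proves (a) and (b). Summing over $l\ne i$ gives $(d-s)w(i)\le e^{x(i)^2/\theta^2}s(1-w(i))$, which implies (c).

For (d), convexity holds because $\Psi_\sigma$ is a log-sum-exp of convex functions, and the gradient follows by differentiation. Put $q_T=\|x[T]\|^2/(2+2\sigma^2)$. Then $e^{\Psi_\sigma}$ is the power mean of order $1/\sigma^2$ of the numbers $e^{q_T}$. Both the order and these numbers are nonincreasing in $\sigma$, so $\Psi_\sigma$ is too.

The difference $\frac12\langle x,D_\sigma(x)\rangle-\Psi_\sigma(x)$ equals $\sigma^2\,\mathbb E\log(K\,\mathbb P(T))$. This is $\sigma^2$ times the relative entropy of $T$ with respect to the uniform law, so it lies in $[0,\sigma^2\log K]$. Keeping only the largest term in the sum defining $\Psi_\sigma$ gives the last inequality. ∎

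*Proof of Lemma 2.* By [18], the singular values of a standard Gaussian $m\times k$ matrix with $k\le m$ lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. Take $t^2=8kL$ and a union bound over $k\le4s$ and the at most $d^k$ supports of size $k$. This gives $\varepsilon_k\lesssim\sqrt{kL/m}$, except with probability $4d^{-3}$. The same result for $\sqrt m\,A^T$, with $t=\sqrt d$, bounds $\|A\|$. ∎

## 7 Proofs for Section 4.2

### 7.1 The quadratic barrier

We work under the hypotheses of Theorem 1. By (4), $\mu\le2m/d$, and hence
$$\eta:=\mu s(1+\varepsilon^2s)\le2\cdot10^{-5}.$$
We first choose the support.

**Lemma 3.** There are a set $S$ of size $s$ and signs $\xi\in\{\pm1\}^S$ such that, for every $\hat x\in\mathbb R^S$, the vector $g=\Gamma\hat x$ satisfies $\min_{i\in S}\xi(i)g(i)\le\|g\|_\infty/2$.

*Proof.* Since $\Gamma$ has rank at most $m$, we have $\|\Gamma\|_F^2\ge(\operatorname{tr}\Gamma)^2/m\ge d^2/(4m)$. Some column $l$ therefore has squared norm at least $d/(4m)$. Sort its off-diagonal entries by decreasing magnitude. Cut them into blocks $u_1,u_2,\dots$ of length $s$ and a shorter remainder.

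Each block, and the remainder, has norm at most $1/2$. Also $\Gamma_{ll}\le3/2$. Hence $X:=\sum_k\|u_k\|^2\ge d/(4m)-5/2$.

Suppose that $\|u_k\|^2\le3\|u_k\|_\infty$ for all $k$. Since $\|u_{k+1}\|_\infty\le\|u_k\|/\sqrt s$ and there are at most $d/s$ blocks,
$$X\le\frac14+\frac3{\sqrt s}\sum_k\|u_k\|\le\frac14+\frac{3\sqrt{dX}}s\le\frac14+\frac X2+\frac{9d}{2s^2}.$$
Thus $d/(4m)\le3+9d/s^2$. This is incompatible with $m\le s^2/100$ and $m\le10^{-5}d$.

Some block $u$, with index set $S$, therefore has $\|u\|^2>3\|u\|_\infty$. Put $b=\Gamma_{S,S}^{-1}u$. Then $\|b\|_1\|u\|_\infty\ge\langle b,u\rangle\ge\frac23\|u\|^2$, so $\|b\|_1>2$. Let $\xi$ be the sign pattern of $b$, with arbitrary signs at its zeros. For $\hat x\in\mathbb R^S$,
$$\|g\|_\infty\ge g(l)=\langle u,\hat x\rangle=\langle b,g[S]\rangle\ge\|b\|_1\min_{i\in S}\xi(i)g(i).\qquad∎$$

Fix $S$ and $\xi$. The function $u\mapsto\|\Gamma u\|_\infty$ is a norm on $\mathbb R^S$, bounded by $\frac32\|u\|$. Let $\mathbb S$ be its sphere of radius $a$. For $\hat x\in\mathbb S$ we have $\frac12\|\hat x\|^2\le\|y\|^2=\langle g,\hat x\rangle\le a\sqrt s\|\hat x\|$. Consequently,
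$$\|\hat x\|\le2a\sqrt s,\qquad\|y\|^2\le2a^2s .$$

Let $Z_n:=x_n[T]/(1+\sigma_n^2)$, with $T$ drawn from (1) at $(x_n,\sigma_n)$. This is an $s$-sparse random vector with mean $z_n$. Define
$$r_n^2:=\mathbb E\|Z_n\|^2,\qquad R_n:=\max_{k\le n}r_k,\qquad G_n:=a+\varepsilon R_n .$$
Since $\|Ez_k\|_\infty\le\varepsilon\,\mathbb E\|Z_k\|$, we have for $k\le n$
$$\|z_k\|^2\le r_k^2\le\langle x_k,z_k\rangle,\qquad\|v_k-g\|_\infty\le\varepsilon R_n,\qquad\|v_k\|_\infty\le G_n. \tag{6}$$
We measure progress by $W_n$, where
$$\phi_n:=\langle x_n,z_n\rangle-\Psi_{\sigma_n}(x_n)-\tfrac12\|z_n\|^2,\qquad W_n:=\langle g,z_n\rangle-\tfrac12\|Az_n\|^2-\phi_n/\mu .$$
By Lemma 1(d) and (6),
$$\tfrac12\mathbb E\|Z_n-z_n\|^2\le\phi_n\le\tfrac12\langle x_n-z_n,z_n\rangle+\sigma_n^2\log K. \tag{7}$$

The important part of the next lemma is (c). It says that if little progress has been made by time $n$, then the whole past trajectory was small.

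**Lemma 4.** For $\hat x\in\mathbb S$, the following hold.

(a) $0=W_0\le W_1\le W_2\le\cdots$.

(b) $\frac14\mathbb E\|Z_n-\hat x\|^2\le\frac12\|y\|^2-W_n$. In particular, $R_n\le4a\sqrt s$.

(c) $R_n^2\le8W_n+33\mu sG_n^2$.

*Proof.* (a) The point $x_n$ maximizes $\langle\cdot,z_n\rangle-\Psi_{\sigma_n}$, and $\Psi_{\sigma_n}\le\Psi_{\sigma_{n+1}}$. With $\Delta=z_{n+1}-z_n$, it follows that
$$\phi_n+\tfrac12\|z_n\|^2\ge\langle x_{n+1},z_n\rangle-\Psi_{\sigma_{n+1}}(x_{n+1})=\phi_{n+1}+\tfrac12\|z_{n+1}\|^2-\langle x_{n+1},\Delta\rangle .$$
Substituting $x_{n+1}=z_n+\mu(g-\Gamma z_n)$ gives
$$\mu(W_{n+1}-W_n)\ge\tfrac12\|\Delta\|^2-\tfrac\mu2\|A\Delta\|^2\ge0 .$$

(b) By (7) and $\mu\|A\|^2\le1$,
$$\tfrac12\|y\|^2-W_n=\tfrac12\|A(z_n-\hat x)\|^2+\phi_n/\mu\ge\tfrac12\mathbb E\|A(Z_n-\hat x)\|^2 .$$
The first claim follows because $Z_n-\hat x$ is $2s$-sparse. Since $W_n\ge0$, we get $r_n\le\|\hat x\|+\sqrt2\|y\|\le4a\sqrt s$.

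(c) Consider the seminorm $|z|_\mu^2:=\|z\|^2-\mu\|Az\|^2$, and let $k\le n$ maximize $|z_k|_\mu$. For $1\le j\le n$ we have $x_j=(I-\mu\Gamma)z_{j-1}+\mu g$. Cauchy–Schwarz for this seminorm gives
$$\langle x_j,z_j\rangle\le|z_k|_\mu^2+\mu\langle g,z_j\rangle. \tag{8}$$
This also holds trivially for $j=0$. Put $b:=\langle x_k,z_k\rangle-|z_k|_\mu^2$, so that $b\le\mu\langle g,z_k\rangle$. By (7),
$$\mu W_k\ge\mu\langle g,z_k\rangle-b/2-\sigma_k^2\log K\ge b/2-\sigma_k^2\log K .$$
By (6) and Jensen's inequality, $b\ge\mathbb E\|Z_k\|^2-\mathbb E|Z_k|_\mu^2=\mu\,\mathbb E\|AZ_k\|^2\ge\mu r_k^2/2$. Therefore
$$r_k^2\le4W_n+4\sigma_k^2\log K/\mu .$$

We claim that $r_k^2\le4W_n+16\mu sG_n^2$. Since $d\ge12s$, we have $\log K\le2s\log(d/2s)$. The claim follows if $\theta_k^2\log(d/2s)\le4\mu^2G_n^2$.

Otherwise the reverse inequality holds at all times $j\le k$, because the schedule is nonincreasing. At such a time, $\|x_j\|_\infty\le2\mu G_n$ implies $w_j\le1/2$ by Lemma 1(c). Then $\|x_{j+1}\|_\infty\le2\mu G_n$ by (3). Induction from $x_0=0$ gives $r_k^2\le4\mu^2sG_n^2$, which proves the claim.

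Finally, (6) and (8) give $r_j^2\le r_k^2+\mu a\sqrt s\,r_j$. Hence $r_j^2\le2r_k^2+\mu^2a^2s$ for all $j\le n$. ∎

Set $\kappa_n:=4s\mu G_n$. Extend $x_n$ and $\kappa_n$ to real times $t\ge0$ by linear interpolation.

**Lemma 5.** For every $\hat x\in\mathbb S$ and $t\ge0$, we have $x_t[S]\ne\kappa_t\xi$.

*Proof.* Suppose equality holds at $t=n+u$, with $u\in[0,1]$. Necessarily $t>0$. From $r_{n+1}\le\|x_{n+1}\|_{(s)}\le r_n+\mu\sqrt s\,G_n$ we get $G_{n+1}\le2G_n$. Thus
$$4s\mu G_n\le\kappa_t\le8s\mu G_n .$$

**Step 1: at most $s$ entries are large.** Let $\ell_k$ be the $(s+1)$-th largest magnitude in $x_k$. By Lemma 1(a), every entry outside a set of $s$ largest entries has weight at most $s/(s+1)$. Hence $\ell_{k+1}\le\frac s{s+1}\ell_k+\mu G_n$ for $k\le n$. It follows that $\ell_n\le(s+1)\mu G_n\le2s\mu G_n$.

**Step 2: little progress has been made.** By (3), $x_t=\alpha\odot x_n+u\mu v_n$, where $(1-\mu)\omega_n\le\alpha\le1$ entrywise. For $i\in S$ this gives
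$$|x_n(i)|\ge\kappa_t-\mu G_n\ge3s\mu G_n,\qquad|z_n(i)|\le\frac{\kappa_t+\mu G_n}{1-\mu}\le10s\mu G_n .$$
By Step 1, every $l\notin S$ has $|x_n(l)|\le2s\mu G_n$, and so $|x_t(l)|\le3s\mu G_n$. Consequently,
$$\|x_t\|_\infty=\kappa_t. \tag{9}$$
Since the weights sum to $s$, we also get $\|z_n\|_1\le12s^2\mu G_n$. Thus $W_n\le a\|z_n\|_1\le12\mu s^2G_n^2$.

**Step 3: the input has been nearly constant.** Lemma 4(c) gives $R_n^2\le129\mu s^2G_n^2$. Hence $\varepsilon R_n\le\sqrt{129\eta}\,G_n\le G_n/9$, that is, $\varepsilon R_n\le a/8$. By (6), $\|v_k-g\|_\infty\le a/8$ for all $k\le n$.

**Step 4: order is preserved.** Choose an index $l$ and a sign $\zeta$ with $\zeta g(l)=a$. By Lemma 3, choose $i\in S$ with $\xi(i)g(i)\le a/2$. For $k\le n$,
$$\zeta v_k(l)\ge7a/8>5a/8\ge\xi(i)v_k(i).$$
Suppose that $\zeta x_k(l)\ge\max\{\xi(i)x_k(i),0\}$, as is the case for $k=0$. By Lemma 1(a), the same inequality holds for $z_k$. By (3), it holds strictly for $x_{k+1}$. Induction and interpolation give $|x_t(l)|>\xi(i)x_t(i)=\kappa_t$, which contradicts (9). ∎

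*Proof of Theorem 1.* (a) By Lemma 5, the map $F_t(\hat x):=x_t[S]-\kappa_t\xi$ takes $\mathbb S$ into $\mathbb R^S\setminus\{0\}$. It is jointly continuous in $(t,\hat x)$, and $F_0$ is constant.

Suppose that, for some $n$, we had $\|x_n-\hat x\|<a/2$ for all $\hat x\in\mathbb S$. By Lemma 4(b),
$$\kappa_n\|\Gamma\xi\|_\infty\le4s\mu a(1+4\varepsilon\sqrt s)(1+\varepsilon\sqrt s)\le32\eta a .$$
Therefore
$$\|\Gamma(F_n(\hat x)-\hat x)\|_\infty\le\tfrac34a+32\eta a<a=\|\Gamma\hat x\|_\infty .$$
The segment from $F_n(\hat x)$ to $\hat x$ thus avoids $0$. So the inclusion $\mathbb S\to\mathbb R^S\setminus\{0\}$ is homotopic to a constant. This is impossible, because a sphere is not contractible.

(b) Suppose that $x_n\to\hat x$ for every $\hat x\in\mathbb S$. For each such signal, Lemma 1(d) gives
$$0\le\phi_n+\tfrac12\|x_n-z_n\|^2=\tfrac12\|x_n\|^2-\Psi_{\sigma_n}(x_n)\to0 .$$
Hence $\phi_n\to0$, $z_n\to\hat x$, and $W_n\to\frac12\|y\|^2$. The functions $W_n$ are continuous on the compact set $\mathbb S$ and increase with $n$. By Dini's theorem they converge uniformly.

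By Lemma 4(b), $z_n\to\hat x$ uniformly on $\mathbb S$. Since $x_{n+1}-\hat x=(I-\mu\Gamma)(z_n-\hat x)$, the same holds for $x_n$. This contradicts the proof of (a). ∎

### 7.2 Convergence with a geometric schedule

*Proof of Theorem 2.* Fix a set $S$ of size $s$ containing the support of $\hat x$, and put $\varepsilon:=2\rho\sqrt s\ge\varepsilon_{4s}$. We count the coordinates on which the interference $h_n$ ever becomes comparable to the noise level:
$$B_M:=\{i:\ \mu|h_n(i)|>\sigma_n/8\ \text{ for some }n<M\}.$$
We will prove by induction on $M$ that
$$|B_M|\le N:=\lfloor C_0\varepsilon^2sL^2\rfloor .$$

Put $\gamma:=\rho\sqrt{2N+1}$. The estimates below determine an absolute constant $C_0$ and a small absolute constant $c'$. We then choose $c$ so small that the hypotheses give $\varepsilon\le c'$, $N+1\le s$, and
$$N=0\qquad\text{or}\qquad\gamma+\varepsilon^2\le c'\mu. \tag{10}$$
This is possible by (5). Its first alternative gives $N=0$, and if $N\ge1$ then $\gamma\le2\sqrt{3C_0}\,\rho^2sL$.

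The set $B_0$ is empty. Assume that $B:=B_M$ has at most $N$ elements, and let $U:=S\cup B$. All times below satisfy $n\le M$.

**Step 1: individual coordinates.** Starting from $\bar h_0=\tilde h_0=0$, define entrywise
$$\bar h_{n+1}=(1-\mu)\bar h_n+\mu|h_n|,\qquad\tilde h_{n+1}=\tfrac14\tilde h_n+|h_n| .$$
Induction in (3) shows that, for $n\ge1$ and every $i$,
$$|x_n(i)-\lambda\hat x(i)|\le\bar h_n(i)\quad\text{for some }\lambda\in[\mu,1]. \tag{11}$$
By Lemma 1(c), $|x_k(i)|\le\sigma_k$ implies $w_k(i)\le1/4$. Also $\sigma_{k+1}\ge\sigma_k/2$. For $i\notin B$, we obtain three facts by induction.

(i) If $\mu|\hat x(i)|\le\sigma_n/8$, then $|x_n(i)|\le\min\{\sigma_n,\ \frac43\mu|\hat x(i)|+\mu\tilde h_n(i)\}$. Indeed, for $k<n$,
$$|x_{k+1}(i)|\le\tfrac14|x_k(i)|+\mu|\hat x(i)|+\mu|h_k(i)|\le\sigma_k/2 .$$

(ii) For $n\ge1$, we have $|x_n(i)|\ge\mu|\hat x(i)|-\sigma_n$. To see this, assume by symmetry that $\hat x(i)\ge0$. Then $x_k(i)\ge-\sigma_k$ implies $x_{k+1}(i)\ge\mu\hat x(i)-3\sigma_k/8$.

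(iii) We have $\bar h_n(i)\le\sigma_n/(4\mu)$, directly from the recursion for $\bar h$.

Let $\tau_n:=4\sigma_n\sqrt L$, and define
$$\psi_n(t):=\min\Big\{|t|,\frac{\tau_n^2}{|t|}\Big\},\qquad\chi_n(i):=\min\Big\{|\hat x(i)|,\ \tau_n,\ \frac{\tau_n^2}{\mu|\hat x(i)|}\Big\},$$
with $1/0=\infty$. We claim that, for $n\ge1$,
$$\psi_n(x_n(i))\le\begin{cases}\chi_n(i)+\bar h_n(i),&i\in B,\\ 3\chi_n(i)+\mu\tilde h_n(i),&i\notin B.\end{cases} \tag{12}$$
The first case follows from (11), since $\psi_n$ is $1$-Lipschitz. If $i\notin B$ and $\mu|\hat x(i)|\le\sigma_n/8$, use (i) and $\mu|\hat x(i)|\le\chi_n(i)$.

In the remaining case, we compare $\psi_n(x_n(i))$ with each term in $\chi_n(i)$. By (11) and (iii), $|x_n(i)|\le3|\hat x(i)|$. We always have $\psi_n\le\tau_n$. The third term matters only when $\mu|\hat x(i)|\ge\tau_n$, and then (ii) gives $|x_n(i)|\ge\mu|\hat x(i)|/2$. This proves (12).

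**Step 2: the part removed by the denoiser.** Let
$$p_n:=x_n-z_n=\mathbb E\,x_n[T^c]+\sigma_n^2z_n .$$
Given $T$, let $V$ be the set of $i\in S\setminus T$ such that $|x_n(i)|>\tau_n$ and $|x_n(l)|\ge|x_n(i)|/2$ for all $l\in T$.

If $V\neq\emptyset$, all entries of $x_n$ in $T$ exceed $\sigma_n$ in magnitude. By (i), $T\setminus S\subset B$. Since $|S\setminus T|=|T\setminus S|$, we can match $V$ injectively into $T\setminus S$. With (11), this gives
$$|V|\le N,\qquad\|x_n[V]\|\le2\|\bar h_n[B]\| .$$

Next, let $i\in S$ with $u:=x_n(i)^2/\tau_n^2>1$. Lemma 1(b) and $\theta_n^2\le4\sigma_n^2$ give $\mathbb P(i\notin T\cup V)\le d^{1-3u}\le1/u$. Thus, for every $i\in S$,
$$|x_n(i)|\,\mathbb P(i\notin T\cup V)\le\psi_n(x_n(i)).$$
For $i\in B\setminus S$, we simply use $|x_n(i)|\le\bar h_n(i)$.

By (12), the vector $p_n[U]-\mathbb E\,x_n[V]-\sigma_n^2z_n[U]$ is bounded entrywise by $3\chi_n+\mu\tilde h_n[S]+\bar h_n[B]$. Let $p_n''$ be the sum of $\mathbb E\,x_n[V]$ and the part bounded by $\bar h_n[B]$. Let $p_n':=p_n[U]-p_n''$. Both vectors are supported in $U$, and
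$$\|p_n'\|\le3\|\chi_n\|+\mu\|\tilde h_n\|_{(s)}+\sigma_n^2\big(\|\hat x\|+\|\bar h_n\|_{(2s)}\big), \tag{13}$$
$$\|p_n''\|\le3\|\bar h_n[B]\|,\qquad\|Ep_n''\|_{(N+1)}\le3\gamma\|\bar h_n[B]\|. \tag{14}$$
The last bound holds because both parts of $p_n''$ are averages of $N$-sparse vectors.

Finally, write $\hat x-z_n=f_n-o_n$, where $f_n:=(\hat x-z_n)[U]$ and $o_n:=z_n[U^c]$. By (i), $o_n$ is an average of $s$-sparse vectors of norm at most $\mu\|\tilde h_n\|_{(s)}$. Together with (3), this yields
$$f_{n+1}=(1-\mu)f_n-\mu h_n[U]+p_{n+1}'+p_{n+1}'',\qquad\|h_n-Ef_n\|_{(2s)}\le\varepsilon\mu\|\tilde h_n\|_{(s)}. \tag{15}$$

**Step 3: summation over time.** For a scalar or vector sequence, put $\|b\|_\sigma^2:=\sum_{n\le M}\|b_n\|^2/\sigma_n^2$. If nonnegative sequences satisfy $a_{n+1}\le(1-\mu)a_n+b_n$ for $n<M$, then
$$\mu\|a\|_\sigma+\sqrt\mu\,\max_{n\le M}\frac{a_n}{\sigma_n}\lesssim\sqrt\mu\,\frac{a_0}{\sigma_0}+\|b\|_\sigma, \tag{16}$$
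where we may set $b_M=0$. To prove this, divide the recursion by $\sigma_{n+1}$ and note that $(1-\mu)/(1-\mu/2)\le1-\mu/2$. Then apply Young's convolution inequality for the first term and Cauchy–Schwarz for the second.

Define
$$H:=\Big(\sum_{n\le M}\|h_n\|_{(2s)}^2/\sigma_n^2\Big)^{1/2},\qquad Q:=\|h[B]\|_\sigma,\qquad\Lambda:=L\sqrt{s/\mu}.$$
By the same convolution estimate, replacing $h$ by $\bar h$ or $\tilde h$ increases $H$ and $Q$ by at most a constant factor.

For $\hat x(i)\ne0$, the ratio $|\hat x(i)|/\tau_n$ grows by the factor $(1-\mu/2)^{-1}$ at each step. It spends $O(L/\mu)$ steps in $[1,1/\mu]$, and $\chi_n(i)/\tau_n$ decays geometrically on both sides of this range. Hence $\|\chi\|_\sigma\lesssim\Lambda$. Now (13) and (14) give
$$\|p'\|_\sigma\lesssim\Lambda+\mu H,\qquad\|p''\|_\sigma\lesssim Q .$$
Since $\sqrt\mu\|f_0\|/\sigma_0\le\Lambda$, equations (15) and (16) give
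$$\mu\|f\|_\sigma\lesssim\Lambda+\mu H+Q,\qquad H\lesssim\varepsilon\|f\|_\sigma+\varepsilon\mu H .$$
As $\varepsilon$ is small, we conclude that
$$\mu\|f\|_\sigma\lesssim\Lambda+Q,\qquad\mu H\lesssim\varepsilon(\Lambda+Q). \tag{17}$$

**Step 4: closing the induction.** Let $J$ be any set with $|J|\le N+1$, and put $u_n:=(Ef_n)[J]$. By (15), $u_{n+1}=(1-\mu)u_n+b_n$ for $n<M$, where
$$b_n=\big(E(p_{n+1}'+p_{n+1}''-\mu h_n[U])\big)[J].$$
Set $b_M=0$. From (14), (15) and (17),
$$\|b\|_\sigma+\|h[J]-u\|_\sigma\lesssim\varepsilon(\Lambda+\mu H)+\gamma Q\lesssim\varepsilon\Lambda+(\varepsilon^2+\gamma)Q .$$
Also $\sqrt\mu\|u_0\|/\sigma_0\le\varepsilon\Lambda$. Applying (16) to each coordinate of $u$ and summing the squares gives
$$\mu\|h[J]\|_\sigma+\Big(\mu\sum_{i\in J}\max_{n\le M}\frac{h_n(i)^2}{\sigma_n^2}\Big)^{1/2}\lesssim\varepsilon\Lambda+(\varepsilon^2+\gamma)Q. \tag{18}$$

If $N=0$, then $Q=0$. Otherwise, take $J=B$ and use (10) to absorb the last term. In both cases $\mu Q\lesssim\varepsilon\Lambda$, and the right side of (18) is $O(\varepsilon\Lambda)$.

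Suppose that $B_{M+1}$ contained a set $J$ of size $N+1$. Then (18) would give $(N+1)/(64\mu)\lesssim\varepsilon^2\Lambda^2$. This means $N+1\le C_1\varepsilon^2sL^2$ for an absolute constant $C_1$ that does not depend on $C_0$. Choosing $C_0=C_1$ makes this impossible, which completes the induction.

Estimate (17) now gives $\|f\|_\sigma+\|o\|_\sigma\lesssim\Lambda/\mu^2$ for every $M$. Since $\|I-\mu\Gamma\|\le1$,
$$\|x_{n+1}-\hat x\|\le\|z_n-\hat x\|\lesssim\Lambda\mu^{-2}\sigma_n=L\sqrt s\,\mu^{-3/2}(1-\mu/2)^n.\qquad∎$$

### 7.3 An example that stays on the frontier

*Proof of Proposition 1.* Put $j:=\lfloor s^2L/m\rfloor$. The assumptions give $1\le j\le s/16$ and $j\ge s^2L/(2m)$. Take $A$ block diagonal with two blocks. The first block is square. Its columns are indexed by disjoint sets $S$ and $J$ of sizes $s$ and $j$, and its Gram matrix is
$$\begin{pmatrix}I_s&\frac2s\mathbf 1\mathbf 1^T\\ \frac2s\mathbf 1\mathbf 1^T&I_j\end{pmatrix}.$$
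The off-diagonal part has norm $2\sqrt{j/s}\le1/2$. On any $k$ coordinates, its norm is at most $2\sqrt{jk}/s\le2\sqrt{kL/m}$. For the second block, take a matrix of size $(m-s-j)\times(d-s-j)$ given by Lemma 2. Since $m-s-j\ge m/2$, the matrix $A$ has the stated properties. By (4),
$$\mu\le\frac{4m}d\le\frac{sL}{6m}\le\frac j{2(s+j)} .$$

By symmetry, $x_n=a(u_n\mathbf 1_S+u_n'\mathbf 1_J)$. We claim that
$$0\le u_n\le\tfrac12,\qquad u_n\le u_n'\le2 .$$
This holds for $n=0$. Assume it at time $n$, and let $\omega,\omega'$ be the values of $\omega_n$ on $S$ and $J$. Lemma 1(a) gives $\omega\le\omega'$ and $\omega\le s/(s+j)$.

On $S$, the entries of $v_n/a$ equal $1-(2j/s)\omega'u_n'\in[0,1]$. On $J$, they equal $2(1-\omega u_n)\in[1,2]$. By (3), we get $0\le u_{n+1}\le u_{n+1}'\le2$ and
$$u_{n+1}\le\frac s{2(s+j)}+\mu\le\frac12 .$$
The claim follows, and it implies $\|x_n-\hat x\|\ge\|\hat x\|/2$. ∎

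### 7.4 Arbitrary schedules and starting points

*Proof of Theorem 3(a).* Let $S$ be a set of size $s$ containing the support of $\hat x$. Put
$$a_n:=\|x_n[S]-\hat x\|,\qquad b_n:=\|x_n[S^c]\|_{(s)},\qquad\zeta_n:=\theta_n\sqrt{\log K}+\sigma_n^2\|\hat x\| .$$
Lemma 1(d) gives $\mathbb E\|x_n[T]\|^2\ge\|x_n[S]\|^2-\theta_n^2\log K$. Hence $\mathbb E\|x_n[S\setminus T]\|^2\le b_n^2+\theta_n^2\log K$, and so
$$\|z_n[S]-\hat x\|\le a_n+b_n+\zeta_n .$$
The vector $z_n[S^c]$ is an average of $s$-sparse vectors of norm at most $b_n$. Therefore $\|h_n\|_{(s)}\le\varepsilon_{2s}(a_n+2b_n+\zeta_n)$. By (3),
$$a_{n+1}\le(1-\mu)(a_n+b_n+\zeta_n)+\mu\|h_n\|_{(s)},\qquad b_{n+1}\le(1-\mu)b_n+\mu\|h_n\|_{(s)} .$$
Thus $V_n:=a_n+2b_n/\mu$ satisfies
$$V_{n+1}\le(1-\mu/2+3\varepsilon_{2s})V_n+2\zeta_n\le(1-\mu/4)V_n+2\zeta_n .$$
Since $\zeta_n\to0$, we get $V_n\to0$, and hence $x_n\to\hat x$. ∎

*Proof of Theorem 3(b).* Since $m\ge2s$, we have $\mu<1/8$. Let $\Pi$ be the orthogonal projection onto the row space of $A$. By averaging over supports and signs, choose $S$ of size $s$ and $\xi\in\{\pm1\}^S$ with $\|\Pi\xi\|^2\le sm/d$.

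Let $(\hat x,z)$ minimize
$$\tfrac12\|A(\hat x-z)\|^2-\langle\xi,\hat x\rangle$$
over $\hat x\in\mathbb R^S$ and $z\in\Sigma_s$ supported outside $S$. A minimizer exists because $\varepsilon_{2s}<1$. Let $T_0\subset S^c$ be a set of size $s$ containing the support of $z$, and put $r:=\Gamma(\hat x-z)$.

Optimality gives $r[S]=\xi$ and $r[T_0]=0$. From $s=\langle r,\Pi\xi\rangle$ we get $\|r\|^2\ge sd/m$. An entry $r(l)$ of largest magnitude outside $S$ therefore satisfies $r(l)^2\ge s/(2m)$. In particular $l\notin T_0$.

For $j\in T_0$, modify $z$ by setting entry $j$ to zero and entry $l$ to $r(l)/4$. All columns of $A$ have squared norm at most $2$, so the objective changes by at most $2z(j)^2-r(l)^2/8$. By minimality,
$$\min_{j\in T_0}|z(j)|\ge|r(l)|/4>\mu\max\{1,|r(l)|\}=\mu\|r\|_\infty .$$

Set $x_0:=z+\mu r$. Its $s$ largest entries lie in $T_0$, with a strict gap. On a small closed ball around $x_0$, we thus have $D_\sigma(x)\to x[T_0]$ uniformly as $\sigma\to0$. Moreover,
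$$x_{n+1}-x_0=(I-\mu\Gamma)(z_n-z),\qquad\|I-\mu\Gamma_{T_0,T_0}\|\le1-\mu/2 .$$
Fix a small $t>0$. Suppose $x_n$ lies in the ball and $\|x_n[T_0]-z\|\le t$. Then, as $\bar\sigma\to0$,
$$\|x_{n+1}[T_0]-z\|\le(1-\mu/2)t+o(1),\qquad\|x_{n+1}-x_0\|\le\|I-\mu\Gamma\|\,t+o(1).$$
For small $t$ and $\bar\sigma$, both conditions persist for all $n$. Since $\hat x[T_0]=0$ and $z\ne0$, the iterates do not converge to $\hat x$.

A small perturbation of $\hat x$ within $\mathbb R^S$ adds only another small error to these bounds. We may therefore assume that $\hat x$ has exactly $s$ nonzero entries. ∎

## 8 Proofs for Section 4.3

*Proof of Corollary 1.* On the event of Lemma 2, we have $\rho^2\lesssim L/m$ and $\varepsilon_{2s}^2\lesssim sL/m$. By (4), we also have $m/(9d)\le\mu\le2m/d$.

For (a), the assumption $m\ge CsL^3$ gives $\rho^2sL^2\le c$. The two alternatives in (5) follow from $m\ge Cs^2L^3$ and $m\ge C\sqrt{sd}\,L$, respectively. Theorem 2 then applies.

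For (b), we have $ms(1+\varepsilon_{2s}^2s)\lesssim s^3L\le cd$, so Theorem 1 applies with $a=1$.

For (c), $m^3\ge CsLd^2$ gives $\varepsilon_{2s}\le\mu/12$, while $m\le s^{1/3}d^{2/3}/6$ gives $\mu^2<s/(32m)$. The two claims follow from Theorem 3. ∎
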